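# Likelihood Contrasts for Prewhitened Independent Component Analysis With Nearly the Fewest Prior Bits

Claude

*Autonomous unpublished manuscript*

***Abstract*—The amount of prior knowledge needed by a likelihood-type contrast is determined to leading order. The setting is real noiseless independent component analysis (ICA) under the whitening constraint. The sources have fourth moment at most $M$ and Kolmogorov distance at least $\delta$ from the Gaussian law. For fixed $M$, the least number of bits per source that makes every global maximum separating, for any number of such sources, is $\log_2(1/\delta)+O(\log\log(1/\delta))$. The upper bound is attained by a contrast with one sinusoidal nonlinearity per output. The lower bound already holds for two digital sources. For small $\delta$, the consistent maximizers of the new contrast have asymptotic variance within a factor $O(\log^2(M/\delta))$ of the worst-case Cramér–Rao bound for completely known source densities. Finally, among even models of polynomial growth, quartic polynomials are the only ones for which the kurtosis signs always suffice.**

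***Index Terms*—Blind source separation, characteristic function, contrast functions, Cramér–Rao bound, independent component analysis, maximum likelihood, one-bit matching.**

## I. Introduction

Independent component analysis (ICA) recovers mutually independent sources from their linear mixtures. Its basic real-valued model is

$$\mathbf x=\mathbf H\mathbf s, \tag{1}$$

where $\mathbf s\in\mathbb R^n$ collects the sources and $\mathbf H$ has full column rank. The usual procedure whitens $\mathbf x$ and then maximizes a contrast over orthogonal transformations [1]. The likelihood is a natural contrast, but it requires the source densities. In practice, each density is replaced by a model taken from a short list [2]–[4].

Zarzoso, Phlypo and Comon [5] showed that two models can be enough. If every source has a nonzero kurtosis of known sign, the signed sum of the output kurtoses is a contrast. Their aim was to keep the optimality of maximum likelihood (ML) while reducing the prior information, in this case to one bit per source. The one-bit matching conjecture of Xu, Cheung and Amari expresses a similar hope for general models. Its treatments in [6], [7] concern criteria truncated at order four, which cannot see a source whose low-order cumulants vanish. Two questions remain. How many bits are needed when the sources are only known to be non-Gaussian? How much of the accuracy of ML can be kept with that many bits?

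Most results on mismatched models are local. A nonlinearity can generically be made locally stable by choosing its sign [8], and an adjustable threshold achieves local stability for symmetric sources [9]. Nevertheless, common nonlinearities can have spurious solutions [10]. Globally valid criteria for broad classes of sources are available, based on mutual information [1], characteristic functions [11], log-concave likelihoods [12] or the Wasserstein distance [13]. These use entire distributions rather than finitely many models. A single value of the characteristic function is used in [14], under further conditions on the sources.

The present work answers both questions, up to logarithmic factors, for sources with bounded fourth moment at distance at least $\delta$ from the Gaussian law. Section II constructs about $1/\delta$ models that yield an orthogonal contrast for any number of such sources. Section III shows that about $1/\delta$ models are necessary. Section IV shows that the same construction nearly attains the worst-case asymptotic accuracy of ML with known densities. The guarantees concern global maxima, and spurious local maxima are not excluded.

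## II. Contrast Based on Quantized Source Priors

All sources are standardized to zero mean and unit variance. After whitening, the separator output is $\mathbf y=\mathbf G\mathbf s$ with $\mathbf G$ orthogonal. Signed permutation matrices are called *trivial filters*. A criterion is a *contrast* if all its global maximizers $\mathbf G$ are trivial.

Let $Z$ be a standard Gaussian variable, and let

$$\Delta(s)=\sup_x|\Pr(s\le x)-\Pr(Z\le x)|.$$

Fix $0<\delta\le 1/10$ and $M\ge3$. We denote by $\mathcal S=\mathcal S(\delta,M)$ the class of standardized laws with $\Delta(s)\ge\delta$ and $\mathrm Es^4\le M$. Its members need not be symmetric, have a density, or have nonzero kurtosis. Symbols $c$ and $C$ stand for positive absolute constants whose values may change.

A *model* is a continuous function $f(y)=O(1+y^4)$, which plays the role of a log-density. A *matching rule* of size $N$ is a list of $N$ models, together with an assignment of one model to each law in $\mathcal S$. The assignment is arbitrary, but it cannot depend on $n$ or on the other sources. Naming the model $f_i$ of source $s_i$ costs $\log_2N$ bits. The rule is *valid* if

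$$\Psi(\mathbf y)=\sum_{i=1}^n \mathrm Ef_i(y_i) \tag{2}$$

is a contrast for all $n\ge2$ and all independent sources in $\mathcal S$. Up to a constant, the criterion of [5] is (2) with $f_i(y)=\pm y^4$.

To construct a valid rule, set

$$L=\lceil\ln(M/\delta)\rceil,\qquad \alpha=1/L,\qquad q=16L,\qquad \Omega=7/\delta .$$

Write $\gamma(t)=e^{-t^2/2}$ and $\varphi_y(t)=\mathrm Ee^{\mathrm ity}$, and define

$$V_y(t)=\frac{\varphi_y(t)-\gamma(t)}{t^{\alpha}\,(1-\gamma(t))},\qquad t>0. \tag{3}$$

The prior on a source consists of three quantized numbers.

- A *frequency* $t$ is taken from the grid $t_0=e^{-5L}$, $t_{l+1}=\min\{t_l+\zeta\min(t_l,1),\Omega\}$, which ends at $\Omega$. Here $\zeta=c_0L^{-10}$, and $c_0\le1$ is an absolute constant fixed in the Appendix.
- A *phase* $\theta$ is one of the $20L$ multiples of $\pi/(10L)$ modulo $2\pi$.
- A *level* $b$ is taken from the sequence $b_l=(1+1/q)^l\,\delta/(14L)$, $l\ge0$, stopped at its first term above $900$.

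The corresponding model is

$$f_{t,\theta,b}(y)=qb^{q-1}\,\frac{\cos(ty-\theta)-\gamma(t)\cos\theta}{t^\alpha(1-\gamma(t))}-(q-1)b^q. \tag{4}$$

Let $J(y)$ be the maximum of $\mathrm Ef(y)$ over these models. A model attaining the maximum is called a *best fit* for $y$. All proofs are collected in the Appendix.

*Proposition 1:* There are at most $CL^{14}/\delta$ models (4). For independent sources in $\mathcal S$ and any unit vector $\mathbf g$, we have $J(s_j)>0$ and

$$J\Big(\sum_j g_js_j\Big)\le\max_j\, g_j^4\,J(s_j). \tag{5}$$

If each $f_i$ is a best fit for $s_i$, then $\Psi(\mathbf G\mathbf s)\le\Psi(\mathbf s)$ for every orthogonal $\mathbf G$. Equality holds if and only if $\mathbf G$ is trivial and each $f_i$ is a best fit for $y_i$.

*Remark:* Fix $\eta>0$ and take model densities proportional to $\exp(-y^2/2+\eta f_i(y))$. Under the whitening constraint, their expected log-likelihood is $\eta\Psi$ plus a constant. The contrast is thus the exact likelihood of a misspecified model, with no Edgeworth truncation. The model densities are log-concave when $\eta$ is small.

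*Remark:* Inequality (5) lets $J$ take the place of the absolute kurtosis in the argument of [5], with the advantage that $J$ never vanishes on $\mathcal S$. As in [5], the prior also restricts the output order. If $f_1$ is not a best fit for any $\pm s_j$ with $j\ne1$, then $y_1=\pm s_1$ at every global maximum.

*Remark:* Bounding the index of a mixture by the largest source index is a classical requirement in projection pursuit [15]. Weighted differences of characteristic functions, and the telescoping used to estimate them, come from the theory of Fourier metrics [16]. Here the denominator $1-\gamma$ in (3) turns the telescoping sum into an average. High frequencies then need only the mild penalty $t^\alpha$, which accounts for the accuracy obtained in Section IV. The main difficulty is to preserve (5) exactly on a nearly minimal grid.

## III. Minimum Amount of Prior Information

The next result shows that any finite list of averages is blind to the mixing of some digital source.

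*Proposition 2:* For any models $f_1,\dots,f_N$, there is a symmetric standardized law, with at most $2N+8$ atoms and fourth moment $3$, whose independent copies $s_1,s_2$ satisfy

$$\mathrm Ef_k\Big(\frac{s_1\pm s_2}{\sqrt2}\Big)=\mathrm Ef_k(s_1),\qquad 1\le k\le N. \tag{6}$$

Together with Proposition 1, this gives the main result.

*Proposition 3:* For $0<\delta\le1/10$ and $M\ge3$, the smallest size $N(\delta,M)$ of a valid matching rule satisfies

$$\frac1{4\delta}-4<N(\delta,M)\le\frac{C\ln^{14}(M/\delta)}{\delta}. \tag{7}$$

The lower bound holds even if validity is required only for $n=2$. For fixed $M$ and $\delta\to0$, the least number of bits per source is therefore

$$\log_2(1/\delta)+O(\log\log(1/\delta)).$$

*Remark:* A digital source with at most $K$ symbols has $\Delta\ge1/(2K)$. For such sources, with fourth moment at most $M$, Propositions 1 and 2 give $\log_2K+O(\log\log K)$ bits. To leading order, the prior must carry as many bits as one symbol.

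*Remark:* Identity (6) defeats every criterion computed from the averages $\mathrm Ef_k(y_i)$, including blind criteria that switch between models according to these averages. Conversely, (5) shows that $\sum_iJ(y_i)$ is a fully blind contrast. Hence (7) also bounds the number of marginal averages needed by a blind orthogonal contrast on $\mathcal S$.

The criterion of [5] escapes the lower bound because it excludes sources with zero kurtosis. Among even models, it is essentially the only way to exploit that bit.

*Proposition 4:* Let $f_+$ and $f_-$ be even continuous functions of polynomial growth, assigned to sources with positive and negative kurtosis, respectively. Suppose that (2) is a contrast for every independent, identically distributed pair of symmetric sources with nonzero kurtosis and finite moments of all orders. Then

$$f_\pm(y)=\pm c_\pm y^4+\text{an even polynomial of degree at most two},\qquad c_\pm>0.$$

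*Remark:* These functions do give contrasts [5], [17]. Thus, for even models of polynomial growth and the exact orthogonal likelihood, one-bit matching holds precisely in the quartic case.

## IV. Performance Analysis

Consider $T$ independent samples of (1), centered and whitened by their sample moments. Replace the expectations in (2) by sample means, and use best-fit models (4). Let $\mathcal M$ be the finite set of population maximizers described in Proposition 1. The sources and their number are fixed, and $T\to\infty$.

*Proposition 5:* Let the sources belong to $\mathcal S$.

1. Almost surely, the global maximizers of the sample contrast approach $\mathcal M$, and each $\mathbf P\in\mathcal M$ is a limit of local maximizers $\hat{\mathbf G}$.
2. For any such sequence $\hat{\mathbf G}\to\mathbf P$ and any $i\ne j$, the interference $\sqrt T\,[\hat{\mathbf G}\mathbf P^{\mathsf T}]_{ij}$ is asymptotically normal, with zero mean and variance at most
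$$C\,\frac{\ln^2(M/\delta)}{\delta^2}. \tag{8}$$
3. If $\delta$ is below an absolute constant, $\mathcal S$ contains smooth sources for which the Cramér–Rao bound on this variance is at least $c/\delta^2$. This holds even if the densities are known and the mixture is known up to one Givens angle.

*Remark:* In the worst case over $\mathcal S$, exact knowledge of the densities can therefore improve on the quantized prior only by a squared logarithm. This is a minimax statement. For an individual source, ML with the true density may be much more accurate.

## V. Conclusions

Under whitening and a fourth-moment bound, each halving of the distance to Gaussianity costs, to leading order, one more bit of prior information per source. This cost does not depend on the number of sources. One frequency, one phase and one level per source give a likelihood contrast whose global maxima separate exactly and whose worst-case asymptotic accuracy is optimal up to a squared logarithm.

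The construction establishes an information limit and has not been tuned for practical use. Its weights span a wide range, and no efficient global maximization procedure is claimed. Whether the logarithmic factor in (7) can be removed remains open.

## Appendix

*Proof of Proposition 1:* The assumptions imply

$$L\ge4,\qquad M\le e^L/10,\qquad 1/\delta\le e^L/3 .$$

Consequently $\Omega^\alpha\le4$, and $t^{-\alpha}\le e^5$ for $t\ge t_0$. With $r(t)=\min(t,1)$, we have

$$r(t)^2/3\le1-\gamma(t)\le\min(t^2/2,1)\le r(t)^2. \tag{9}$$

There are at most $C(L+\Omega)/\zeta\le CL^{11}/\delta$ frequencies, $20L$ phases and $CL^2$ levels. This gives the number of models.

In Steps 1–4, fix $s\in\mathcal S$ and write

$$u=\varphi_s-\gamma,\qquad V=V_s,\qquad A=A(s)=\sup_{0<t\le\Omega}|V(t)|.$$

*Step 1: Size of $A$.* Both $\mathrm E|s|^3$ and $\mathrm E|Z|^3$ are at most $\sqrt M$. Taylor's formula gives $|u(t)|\le\sqrt M\,t^3/3$, so that $|V(t)|\le\sqrt{Mt}$ for $t\le1$. In particular, $A$ is finite. By definition,

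$$|u(t)|\le4A\min(t^2/2,1),\qquad |t|\le\Omega. \tag{10}$$

Esseen's smoothing inequality [18, Sec. XVI.3] states that

$$\Delta(s)\le\frac1\pi\int_{-\Omega}^{\Omega}\Big|\frac{u(t)}t\Big|\,dt+\frac{24}{\pi\sqrt{2\pi}\,\Omega}.$$

Hence $\delta\le(8/\pi)A(1/4+\ln\Omega)+\delta/2$, and

$$A\ge\frac{\delta}{7L}\ge e^{-2L}. \tag{11}$$

For $t\le t_0$, it follows that $|V(t)|\le\sqrt{Mt_0}\le A/3$. The supremum $A$ is therefore attained in $[t_0,\Omega]$. Since $|u(t)|\le\min(t^2,2)$, we also have $A\le6e^5<900$.

*Step 2: The tails are controlled by $A$.* Let $0<\omega\le1/(2L)$. We use

$$\sin^{2L}x=4^{-L}\sum_{|k|\le L}(-1)^k\binom{2L}{L+k}e^{2\mathrm ikx},\qquad 4^{-L}\sum_{|k|\le L}\binom{2L}{L+k}(2k)^2=2L.$$

Together with (10), these identities give

$$|\mathrm E\sin^{2L}(\omega s)-\mathrm E\sin^{2L}(\omega Z)|\le4LA\omega^2.$$

Moreover, $(2L-1)!!\le L^L$ and $(4L)^{1-L}\le8^{-L}\le A$. Thus

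$$\mathrm E\sin^{2L}(\omega Z)\le(L\omega^2)^L\le LA\omega^2 .$$

The nonnegative function

$$w(x)=\int_{t_0}^{1/(2L)}\sin^{2L}(\omega x)\,\omega^{-3}\,d\omega$$

therefore has expectation at most $25L^2A$ under the laws of both $s$ and $Z$. For $4L\le|x|\le1/t_0$, a change of variable gives

$$w(x)\ge x^2\int_1^2v^{-3}\sin^{2L}v\,dv\ge cx^2/\sqrt L .$$

The region $|x|>1/t_0$ contributes at most $Mt_0^2\le A$ to either second moment. With $B=4L$, we conclude that

$$\mathrm E[s^2;|s|\ge B]+\mathrm E[Z^2;|Z|\ge B]\le CL^3A. \tag{12}$$

*Step 3: The derivatives are controlled by $A$.* Let

$$u_1(t)=\mathrm E[e^{\mathrm its};|s|<B]-\mathrm E[e^{\mathrm itZ};|Z|<B].$$

By (12), both $|u-u_1|$ and $|u''-u_1''|$ are at most $CL^3A$. Hence $|u_1|\le CL^3A$ on $[0,\Omega]$. Also, $|u_1^{(k)}|\le2B^k$ for every $k$.

Take an interval $I\subset[0,\Omega]$ of length $1/B$. Let $p$ be the Taylor polynomial of $u_1$, of degree $D=3L+1$, at an endpoint of $I$. Since $(3L)!\ge e^{3L}\ge1/A$, on $I$ we have

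$$|u_1-p|\le2A,\qquad |u_1''-p''|\le2B^2A .$$

Markov's inequality states that a real polynomial $p$ of degree at most $D$ satisfies $\sup_I|p'|\le2D^2|I|^{-1}\sup_I|p|$. Applying it twice to the real and imaginary parts yields $|p''|\le CB^2D^4L^3A$ on $I$. Thus $|u''|\le CL^9A$ on $[0,\Omega]$.

For $t\le1$, use $u(0)=u'(0)=0$. For $t\ge1$, use (10) and

$$|u'(t)|\le|u(t)-u(t-1)|+\sup_{[0,\Omega]}|u''| .$$

In both cases, $|u^{(k)}(t)|\le CL^9A\,r(t)^{2-k}$ for $k=0,1,2$. On $[t_0,\Omega]$, the $k$th derivative of $t^{-\alpha}/(1-\gamma(t))$ is bounded by $Cr(t)^{-2-k}$ for the same values of $k$. Leibniz's rule gives

$$|V''(t)|\le CL^9A/r(t)^2,\qquad t_0\le t\le\Omega. \tag{13}$$

*Step 4: Quantization.* For a standardized variable $y$, put

$$a(y)=\max_{t,\theta}\operatorname{Re}\big[e^{-\mathrm i\theta}V_y(t)\big],$$

where $t$ and $\theta$ range over their grids. The phase grid is symmetric, so $a(-y)=a(y)$. For $0<\rho\le1$, define

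$$d(\rho,t)=\min\{1,(1-\rho^2)\max(1,t^2)\}.$$

We claim that, for all grid values $t,\theta$ and all $0<\rho\le1$,

$$a(s)\le A\le(1+\alpha/50)\,a(s), \tag{14}$$

$$\operatorname{Re}\big[e^{-\mathrm i\theta}V(\rho t)\big]\le\big(1+\alpha\,d(\rho,t)/50\big)\,a(s). \tag{15}$$

The error in (15) vanishes as $\rho\to1$. This is what will keep the maximum exactly at separation.

Suppose that $t_0\le\rho t<t$, and choose $l$ with $t_l\le\rho t\le t_{l+1}\le t$. By (13), linear interpolation between $t_l$ and $t_{l+1}$ has error at $\rho t$ at most

$$CL^9A\,\zeta\,\frac{t_{l+1}-\rho t}{r(t_l)}.$$

The last fraction is at most $1$. We also have $r(t_{l+1})\le2r(t_l)$, and $x\mapsto(x-\rho t)/r(x)$ is increasing. The fraction is therefore at most $2(1-\rho)\max(1,t)$ as well, and hence at most $2d(\rho,t)$. Choosing $c_0$ small enough, we obtain

$$\operatorname{Re}\big[e^{-\mathrm i\theta}V(\rho t)\big]\le a(s)+\alpha A\,d(\rho,t)/100. \tag{16}$$

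This is also true for $\rho=1$.

Apply (16) with $t=\Omega$, with $\rho t$ a maximizer of $|V|$, and with the nearest phase. Since $\cos(\pi/(20L))\ge1-\alpha/300$, we get $(1-\alpha/75)A\le a(s)$. This proves (14), and in particular $A\le2a(s)$. Then (16) gives (15) when $\rho t\ge t_0$. When $\rho t<t_0$, (15) follows from $|V(\rho t)|\le A/3\le a(s)$.

*Step 5: Mixtures.* Let $y=\sum_jg_js_j$ with $\|\mathbf g\|=1$. We show that

$$a(y)\le m:=\max_j|g_j|^{\alpha/2}a(s_j). \tag{17}$$

The class $\mathcal S$ is closed under sign changes. We may thus discard the zero coefficients and assume that all $g_j$ are positive, with $\rho=g_1$ the largest. Fix grid values $t,\theta$, and write $d=d(\rho,t)$.

Since $\gamma(t)=\prod_j\gamma(g_jt)$, telescoping gives

$$\varphi_y(t)-\gamma(t)=\sum_j\Big[\prod_{k<j}\varphi_{s_k}(g_kt)\Big]\big[\varphi_{s_j}(g_jt)-\gamma(g_jt)\big]\prod_{k>j}\gamma(g_kt).$$

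Equivalently,

$$V_y(t)=\sum_j\lambda_j\,e_j\,g_j^\alpha\,V_{s_j}(g_jt),\qquad \lambda_j=\frac{1-\gamma(g_jt)}{1-\gamma(t)}\prod_{k>j}\gamma(g_kt), \tag{18}$$

where $e_1=1$ and $|e_j|\le1$. The weights $\lambda_j$ are positive, and their sum telescopes to $1$. By (9),

$$1-\lambda_1=\frac{1-\gamma\big(t\sqrt{1-\rho^2}\big)}{1-\gamma(t)}\ge\frac d3. \tag{19}$$

For $j\ge2$ we have $g_j^2\le1/2$. Hence, by (14),

$$g_j^\alpha A(s_j)\le2^{-\alpha/4}(1+\alpha/50)\,m\le(1-\alpha/10)\,m .$$

Bounding the first term of (18) by (15), and then using (19), we find

$$\begin{aligned}\operatorname{Re}\big[e^{-\mathrm i\theta}V_y(t)\big]&\le m\big[\lambda_1(1+\alpha d/50)+(1-\lambda_1)(1-\alpha/10)\big]\\&\le m\,[1+\alpha d/50-\alpha d/30]\le m .\end{aligned}$$

This proves (17).

*Step 6: The contrast.* By (4), $J(y)=\Lambda(a(y))$, where

$$\Lambda(x)=\max_b\,\{qb^{q-1}x-(q-1)b^q\}$$

is continuous, piecewise linear and increasing. Let $b_*$ be the largest level. For $s\in\mathcal S$, Step 1 and (14) give $b_0\le a(s)\le b_*$. Hence $J(s)\ge b_0^q>0$.

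For fixed $x\in(0,b_*]$, the expression in braces increases with $b$ as long as $b<x$. Any maximizing level thus satisfies $x\le(1+1/q)b$. Wherever $\Lambda$ is differentiable in this range,

$$x\Lambda'(x)-\frac q2\Lambda(x)=\frac q2\,b^{q-1}\big[(q-1)b-(q-2)x\big]\ge0 .$$

So $\Lambda(x)/x^{q/2}$ is nondecreasing on $(0,b_*]$. If $j$ attains the maximum in (17), then

$$J(y)\le\Lambda\big(|g_j|^{\alpha/2}a(s_j)\big)\le|g_j|^{\alpha q/4}J(s_j)=g_j^4J(s_j),$$

which is (5). Finally,

$$\Psi(\mathbf G\mathbf s)\le\sum_iJ(y_i)\le\sum_{i,j}G_{ij}^4J(s_j)\le\sum_{i,j}G_{ij}^2J(s_j)=\Psi(\mathbf s).$$

Since every $J(s_j)$ is positive, equality in the third inequality forces $|G_{ij}|\in\{0,1\}$, so that $\mathbf G$ is trivial. For trivial $\mathbf G$, the second and third inequalities are equalities. The first is an equality exactly when each $f_i$ is a best fit for $y_i$. ∎

*Proof of Proposition 2:* Only symmetric laws will occur, so each $f_k$ may be replaced by its even part. Put

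$$\mathbf v(x)=\big(f_1(x),\dots,f_N(x),x^2,x^4,x^6\big)\in\mathbb R^{N+3},$$

and write $\mu(\mathbf v)$ for its mean under a law $\mu$. Let $R\mu$ be the law of $(s_1+s_2)/\sqrt2$, where $s_1,s_2$ are independent with law $\mu$.

Let $\mathcal P$ be the convex set of finitely supported symmetric laws whose moments of orders $2,4,6$ equal $1,3,15$. It contains the four-point Gauss–Hermite law. Moreover, $R\mathcal P\subset\mathcal P$, because the first six moments of $R\mu$ depend only on those of $\mu$, and $R$ fixes the Gaussian law. The set

$$\mathcal C=\{\mu(\mathbf v):\mu\in\mathcal P\}$$

is convex, and it is bounded by the growth condition on the models.

Given $\epsilon>0$, choose finitely many laws in $\mathcal P$ whose mean vectors form an $\epsilon$-net of $\mathcal C$. Let $\mathcal C_\epsilon\subset\mathcal C$ be the convex hull of these vectors, and let $X$ be the union of the supports of the chosen laws. Then $\mathcal C_\epsilon$ lies in the polytope $\operatorname{conv}\mathbf v(X)$.

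Triangulate this polytope without adding vertices. For each vertex, choose $x\in X$ such that the vertex equals $\mathbf v(x)$, and attach to it the uniform law on $\{x,-x\}$. Mixing these laws according to the barycentric coordinates of a point $\mathbf m$ defines a symmetric law $\mu_{\mathbf m}$ with three properties:

- its weights depend continuously on $\mathbf m$;
- it satisfies $\mu_{\mathbf m}(\mathbf v)=\mathbf m$;
- it has at most $2(N+4)$ atoms.

For $\mathbf m\in\mathcal C_\epsilon$ we have $\mu_{\mathbf m}\in\mathcal P$. Thus $F(\mathbf m)=(R\mu_{\mathbf m})(\mathbf v)$ is a continuous map from $\mathcal C_\epsilon$ to $\mathcal C$. Compose it with the Euclidean projection onto $\mathcal C_\epsilon$. Brouwer's theorem gives a fixed point $\mathbf m$, at which

$$\|(R\mu_{\mathbf m})(\mathbf v)-\mu_{\mathbf m}(\mathbf v)\|=\operatorname{dist}(F(\mathbf m),\mathcal C_\epsilon)\le\epsilon .$$

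Let $\epsilon\to0$. A subsequence of these laws converges weakly to a symmetric law $\mu$ with at most $2N+8$ atoms, and their images under $R$ converge to $R\mu$. All the approximating laws and their images have sixth moment $15$. By uniform integrability, the means of $x^2$, $x^4$ and every $f_k$ pass to the limit. This gives (6) with the plus sign. The minus sign follows by symmetry. ∎

*Proof of Proposition 3:* The upper bound follows from Proposition 1, by assigning to each law one of its best fits.

For the lower bound, apply Proposition 2 to the models of a rule of size $N$. The resulting law has an atom of mass at least $1/(2N+8)$. Since the Gaussian distribution function is continuous, $\Delta\ge1/(4N+16)$. If $N\le1/(4\delta)-4$, this law belongs to $\mathcal S$.

Take two independent sources with this law. By symmetry and (6), criterion (2) has the same value at the rotation by $\pi/4$ as at every trivial filter. Its maximum exists by continuity, and it cannot be attained at trivial filters only. The rule is therefore not valid. ∎

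*Proof of Proposition 4:* Write $\langle h,f\rangle=\mathrm E\,h(Z)f(Z)$ and $Uf(x)=\mathrm Ef((x+Z)/\sqrt2)$. Let $h$ be even, bounded, and orthogonal to $1$ and $x^2$. For small $\epsilon>0$, the law with density $1+\epsilon h$ relative to the Gaussian is standardized and has kurtosis $\epsilon\langle h,x^4\rangle$. For two independent sources with this law,

$$\mathrm Ef\Big(\frac{s_1\pm s_2}{\sqrt2}\Big)-\mathrm Ef(s_1)=\epsilon\langle h,2Uf-f\rangle+O(\epsilon^2). \tag{20}$$

The contrast property makes the left side negative for the assigned model. Hence $\langle h,2Uf_+-f_+\rangle\le0$ whenever $\langle h,x^4\rangle>0$.

A linear functional that is nonpositive on an open half-space vanishes on its bounding hyperplane. Therefore $2Uf_+-f_+$ is a linear combination of $1$, $x^2$ and $x^4$. The operator $2U-I$ multiplies the Hermite polynomial of degree $k$ by $2^{1-k/2}-1$, which is nonzero for $k>4$. So $f_+$ is an even polynomial of degree at most four.

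If $c_+$ is its quartic coefficient, the left side of (20) equals $-c_+/2$ times the source kurtosis. Thus $c_+>0$. The argument for $f_-$ is the same, with negative kurtosis. ∎

*Proof of Proposition 5:* Let $\hat{\mathrm E}$ denote the sample mean, and let $\bar{\mathbf s}$ and $\hat{\mathbf C}$ be the sample mean and covariance of the sources. The admissible outputs are $\mathbf y=\mathbf G(\mathbf s-\bar{\mathbf s})$, where $\mathbf G=\mathbf O\hat{\mathbf C}^{-1/2}$ and $\mathbf O$ is orthogonal. The models are bounded and Lipschitz, so the sample contrast converges almost surely to $\Psi(\mathbf O\mathbf s)$, uniformly in $\mathbf O$. Since $\mathcal M$ is finite, statement 1 follows.

For statement 2, replace $\mathbf s$ by $\mathbf P\mathbf s$. By Proposition 1, we may then assume that $\mathbf P=\mathbf I$ and that each $f_i$ is a best fit for $s_i$. Define

$$\tau_i=\mathrm E[s_if_i'(s_i)-f_i''(s_i)].$$

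We first show that

$$\tau_i>0,\qquad \operatorname{Var}f_i'(s_i)\le CL^2\delta^{-2}\tau_i^2. \tag{21}$$

Drop the index $i$. Both claims are unchanged by adding a constant to $f$ or multiplying it by a positive number. We may therefore take

$$f(y)=\frac{\cos(ty-\theta)-\gamma(t)\cos\theta}{t^\alpha(1-\gamma(t))},$$

and the best-fit property gives $\mathrm Ef(s)=a(s)$.

Let $y=\rho s+\sigma Z$, with $Z$ independent of $s$ and $\rho^2+\sigma^2=1$. Since $V_Z=0$, identity (18) reduces to $V_y(t)=\lambda_1\rho^\alpha V_s(\rho t)$. By (15) and (19),

$$\mathrm Ef(y)\le(1-d/3)(1+\alpha d/50)\,a(s)\le(1-d/4)\,a(s),$$

where $d=\sigma^2\max(1,t^2)$ for small $\sigma$. On the other hand, Taylor's formula gives $\mathrm Ef(y)=a(s)-\sigma^2\tau/2+o(\sigma^2)$. Hence

$$\tau\ge\tfrac12\,a(s)\max(1,t^2).$$

Since $\operatorname{Var}\sin(ts-\theta)\le r(t)^2$, inequality (9) and $t^{-\alpha}\le e^5$ give $\operatorname{Var}f'(s)\le C\max(1,t^2)$. As $a(s)\ge\delta/(14L)$, this proves (21).

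The remainder is the usual linearization for orthogonal contrasts (cf. [3], [19]). Put

$$\hat{\mathbf G}=\mathbf I+\mathcal E,\qquad \psi_i=f_i'-\mathrm Ef_i'(s_i),\qquad \beta_i=\mathrm E\,s_i\psi_i(s_i).$$

The outputs have zero sample mean, so stationarity under Givens rotations reads

$$\hat{\mathrm E}[\psi_i(y_i)y_j-\psi_j(y_j)y_i]=0 .$$

The models have bounded derivatives of all orders, and the sources have finite fourth moments. Up to errors $o_P(\|\mathcal E\|+T^{-1/2})$, Taylor's formula and the whitening constraint give

$$\hat{\mathrm E}\,\psi_i(y_i)y_j=\hat{\mathrm E}\,\psi_i(s_i)s_j+(\beta_i-\tau_i)\mathcal E_{ij}+\beta_i\mathcal E_{ji}\quad(i\ne j),$$

$$\mathcal E+\mathcal E^{\mathsf T}=\mathbf I-\hat{\mathrm E}\,\mathbf s\mathbf s^{\mathsf T}.$$

With $\chi_i=\psi_i(s_i)-\beta_is_i$, it follows to the same accuracy that

$$(\tau_i+\tau_j)\,\mathcal E_{ij}=\hat{\mathrm E}[\chi_is_j-\chi_js_i-\tau_js_is_j].$$

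Since every $\tau_i$ is positive, $\|\mathcal E\|=O_P(T^{-1/2})$. The three terms on the right are centered and uncorrelated. By the central limit theorem, $\sqrt T\,\mathcal E_{ij}$ is asymptotically normal with variance

$$\frac{\mathrm E\chi_i^2+\mathrm E\chi_j^2+\tau_j^2}{(\tau_i+\tau_j)^2}.$$

As $\mathrm E\chi_i^2\le\operatorname{Var}f_i'(s_i)$, bound (8) follows from (21).

For statement 3, fix a nonzero smooth compactly supported function $h$ with $\mathrm E\,h(Z)Z^k=0$ for $0\le k\le4$. Scale it so that $\sup_x|\mathrm E[h(Z);Z\le x]|=1$. For small $\delta$, the law with density $1+\delta h$ relative to the Gaussian has fourth moment $3$ and $\Delta=\delta$. It thus belongs to $\mathcal S$.

The negative logarithmic derivative of its Lebesgue density is $x+\xi(x)$, where

$$\xi=-\frac{\delta h'}{1+\delta h},\qquad |\xi|\le C\delta .$$

Give all sources this law, and let the only unknown be the Givens angle between $s_i$ and $s_j$. To first order, the interference equals the error in this angle, up to sign. The Fisher information per sample is

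$$\mathrm E[\xi(s_i)s_j-\xi(s_j)s_i]^2\le C\delta^2 .$$

Its inverse is at least $c/\delta^2$. ∎

## References

[1] P. Comon, "Independent component analysis, a new concept?," *Signal Process.*, vol. 36, no. 3, pp. 287–314, 1994.

[2] D. T. Pham and P. Garat, "Blind separation of mixture of independent sources through a quasi-maximum likelihood approach," *IEEE Trans. Signal Process.*, vol. 45, no. 7, pp. 1712–1725, 1997.

[3] J.-F. Cardoso, "Blind signal separation: Statistical principles," *Proc. IEEE*, vol. 86, no. 10, pp. 2009–2025, 1998.

[4] T.-W. Lee, M. Girolami, and T. J. Sejnowski, "Independent component analysis using an extended infomax algorithm for mixed subgaussian and supergaussian sources," *Neural Comput.*, vol. 11, no. 2, pp. 417–441, 1999.

[5] V. Zarzoso, R. Phlypo, and P. Comon, "A contrast for independent component analysis with priors on the source kurtosis signs," *IEEE Signal Process. Lett.*, vol. 15, pp. 501–504, 2008.

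[6] Z.-Y. Liu, K.-C. Chiu, and L. Xu, "One-bit-matching conjecture for independent component analysis," *Neural Comput.*, vol. 16, no. 2, pp. 383–399, 2004.

[7] L. Xu, "One-bit-matching theorem for ICA, convex-concave programming on polyhedral set, and distribution approximation for combinatorics," *Neural Comput.*, vol. 19, no. 2, pp. 546–569, 2007.

[8] A. Hyvärinen and E. Oja, "Independent component analysis by general nonlinear Hebbian-like learning rules," *Signal Process.*, vol. 64, no. 3, pp. 301–313, 1998.

[9] H. Mathis and S. C. Douglas, "On the existence of universal nonlinearities for blind source separation," *IEEE Trans. Signal Process.*, vol. 50, no. 5, pp. 1007–1016, 2002.

[10] T. Wei, "A study of the fixed points and spurious solutions of the FastICA algorithm," arXiv:1408.6693, 2014.

[11] J. Eriksson and V. Koivunen, "Characteristic-function-based independent component analysis," *Signal Process.*, vol. 83, no. 10, pp. 2195–2208, 2003.

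[12] R. J. Samworth and M. Yuan, "Independent component analysis via nonparametric maximum likelihood estimation," *Ann. Statist.*, vol. 40, no. 6, pp. 2973–3002, 2012.

[13] A. Jha, M. Besserve, and S. Buchholz, "Linear independent component analysis via optimal transport," arXiv:2607.14081, 2026.

[14] S. Kumar, P. Sarkar, P. Bickel, and D. Bean, "Nonparametric evaluation of noisy ICA solutions," in *Proc. NeurIPS*, 2024, arXiv:2401.08468.

[15] P. J. Huber, "Projection pursuit," *Ann. Statist.*, vol. 13, no. 2, pp. 435–475, 1985.

[16] E. Gabetta, G. Toscani, and B. Wennberg, "Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation," *J. Stat. Phys.*, vol. 81, pp. 901–934, 1995.

[17] V. Zarzoso, P. Comon, and R. Phlypo, "A contrast function for independent component analysis without permutation ambiguity," *IEEE Trans. Neural Netw.*, vol. 21, no. 5, pp. 863–868, 2010.

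[18] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. New York: Wiley, 1971.

[19] P. Tichavský, Z. Koldovský, and E. Oja, "Performance analysis of the FastICA algorithm and Cramér–Rao bounds for linear independent component analysis," *IEEE Trans. Signal Process.*, vol. 54, no. 4, pp. 1189–1203, 2006.
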